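\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\Perr}{P_{\rm err}}

\title{\LARGE \bf The Worst-Case Separation for Discriminating Among\\ Gaussian Linear Models, up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies how far apart a probing input must drive the mean outputs of $N$ linear models so that the true one is selected with probability $1-\alpha$. The noise is Gaussian, its level is unknown but bounded, and its normalized covariance varies between models by a factor of at most $K$. For $\alpha\le1/10$ we determine the worst-case required separation, measured by a pairwise Mahalanobis distance, up to an absolute additive constant. The threshold does not depend on the length of the experiment. For fixed $\alpha$ and $K$ and $N\to\infty$, its square is asymptotically $K/(K+1)$ times what the union and Bhattacharyya bounds require. We end with a family of delay models, of order and horizon $N$, which shows that no decision rule has a smaller threshold.
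\end{abstract}

\section{INTRODUCTION}

A plant that can fail in several ways is often described by a finite list of models, one for each mode of operation. A probing input makes the modes easier to tell apart, but it also disturbs the plant. One therefore wants the weakest condition on the input that guarantees a correct diagnosis. The dependence on the number $N$ of models matters, since $N$ grows exponentially when faults can occur in combination.

For bounded disturbances, inputs can be designed to make the output sets disjoint \cite{Scott}. For Gaussian disturbances, Blackmore and Williams \cite{BW} minimize a sum of pairwise Bhattacharyya bounds, and \cite{Munster} maximizes the noncentrality of a likelihood ratio test. Sample complexity bounds for finite model sets appear in \cite{CI}, \cite{CJI}. Our starting point is Theorem~1 of Cheong and Manchester \cite{CM}, which allows each model its own noise dynamics and an unknown noise level. It shows that chi-squared tests retain only the true model when the mean outputs are separated by an amount of order $\sqrt T$, where $T$ is the length of the experiment.

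The dependence on $T$ can be removed by known methods. Linear tests between two Gaussian laws go back to \cite{AB}, and \cite{GJN}, \cite{JN} develop them for composite and multiple hypotheses. With a union bound they give the error bound $Ne^{-d^2/4}$, where $d$ is the normalized separation defined below. Hence $d\ge2\sqrt{\ln(N/\alpha)}$ suffices. Bhattacharyya bounds give the same exponent, and the error rates of \cite{CZ} for unequal covariances are also expressed through pairs of classes. Up to lower-order terms, this is the best guarantee in terms of $d$ that we know of for general unequal covariances.

With a common covariance one can do better. Slepian's inequality \cite{Slepian} compares an equal-energy signal set with a regular simplex, whose error exponent is classical \cite{Gallager} and which needs only $d\approx\sqrt{2\ln N}$. Recent comparison theorems for entropies \cite{AL} and for signal sets of given energy \cite{Mulgund} also assume a common noise covariance. These results leave open what happens between $\sqrt{2\ln N}$ and $2\sqrt{\ln N}$ when a fault changes the noise as well as the mean. We show that, if the covariances differ by a factor of at most $K$, the worst-case answer is $2\sqrt{\frac{K}{K+1}\ln N}$ to leading order. We also determine its dependence on $\alpha$.

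The contributions are arranged as follows. Section~\ref{sec:model} gives the setting and the earlier conditions. Section~\ref{sec:design} states the threshold, up to an absolute additive constant, and its use in input design. Section~\ref{sec:flow} presents the main tool, a differential inequality for Gallager's function that holds for unequal covariances. Section~\ref{sec:example} gives the extremal models. The case $K=1$ is essentially classical, and when $\ln N\le K\ln(1/\alpha)$ sufficiency is the union bound. The main novelty is the remaining range. Proofs are collected in the Appendix.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm, a prime the transpose, $\preceq$ the semidefinite order, and $e_n$ the $n$-th unit vector. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. Constants in $O(\cdot)$ are absolute.

\section{MODEL DISCRIMINATION}\label{sec:model}

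We use the model class of \cite{CM}. Over $T$ samples, the $n$-th linear time-invariant (LTI) model responds to an input $\mathbf u\in\mathbb R^T$ with
\[
y=G_n\mathbf u+\Psi_n(\bar x_n+Q_nv)+H_n\mathbf s,\quad n=1,\dots,N.
\]
Here $G_n$ and $H_n$ are lower triangular Toeplitz matrices, $H_n$ has unit diagonal, and $\Psi_n$ maps the initial state to the output. The entries of $v$ and $\mathbf s$ are independent $\mathcal N(0,\sigma^2)$ variables, and we know only that $\sigma\le\bar\sigma$ for a given $\bar\sigma>0$. Thus $y\sim\mathcal N(m_n,\sigma^2S_n)$ with
\[
m_n=G_n\mathbf u+\Psi_n\bar x_n,\quad
S_n=\Psi_nQ_nQ_n'\Psi_n'+H_nH_n'\succ0 .
\]
A rule that maps $y$ to a model is \emph{$\alpha$-reliable} if it returns the true model with probability at least $1-\alpha$, for every $n$ and every $\sigma\le\bar\sigma$.

The \emph{separation} produced by the input is $d=\min_{i\ne j}d_{ij}$, where
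\[
d_{ij}^2=(m_i-m_j)'(S_i+S_j)^{-1}(m_i-m_j).
\]
The models have \emph{covariance ratio at most $K$} if
\begin{equation}\label{eq:K}
S_i\preceq KS_j\quad\text{for all }i,j .
\end{equation}
Every model set has a finite ratio, and it does not depend on the input. If all $Q_n=0$ and the noise filters $\mathcal H_n$ are stable with stable inverses, then $K=\max_{i,j}\|\mathcal H_i/\mathcal H_j\|_\infty^2$ works for every $T$.

The condition of \cite[Theorem 1]{CM} uses a vector $\tilde\mu_{ji}$ and a matrix $\tilde\Sigma_{ji}$ whose norms, in our notation, are
\[
|\tilde\mu_{ji}|=|S_j^{-1/2}(m_i-m_j)|,\quad
\|\tilde\Sigma_{ji}\|=\|S_j^{-1/2}S_i^{1/2}\| .
\]
It yields an $\alpha$-reliable rule if every pair satisfies, in at least one order,
\begin{equation}\label{eq:CM}
|\tilde\mu_{ji}|>\big(\chi_j+\chi_i\|\tilde\Sigma_{ji}\|\big)\bar\sigma .
\end{equation}
Each $\chi_n^2$ is a $(1-\alpha)$-quantile of a chi-squared law with at least $T-1$ degrees of freedom.

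We shall also use the pairwise linear tests. Let
\begin{equation}\label{eq:t}
t_{ij}(y)=(m_j-m_i)'(S_i+S_j)^{-1}(y-m_i)/d_{ij},
\end{equation}
so that $t_{ij}+t_{ji}=d_{ij}$. Under model $i$ we have $t_{ij}\sim\mathcal N(0,\sigma^2s_{ij}^2)$ with $s_{ij}^2+s_{ji}^2=1$, and \eqref{eq:K} gives $s_{ij}^2\le K/(K+1)$. Select $i$ if $t_{ij}<d_{ij}s_{ij}/(s_{ij}+s_{ji})$ for all $j\ne i$. At most one index qualifies. Since $s_{ij}+s_{ji}\le\sqrt2$, the error probability is at most
\begin{equation}\label{eq:union}
(N-1)\bar\Phi\big(d/(\sqrt2\bar\sigma)\big)\le Ne^{-d^2/(4\bar\sigma^2)} .
\end{equation}

\section{INPUT DESIGN AT THE OPTIMAL THRESHOLD}\label{sec:design}

Write $L=\ln N$ and $E=\ln(1/\alpha)$, and define
\[
\gamma=\gamma(N,\alpha,K)=
\begin{cases}
\dfrac{2(\sqrt{KL}+\sqrt E)}{\sqrt{K+1}}, & KE\le L,\\[3mm]
2\sqrt{L+E}, & KE\ge L.
\end{cases}
\]
The two expressions agree when $KE=L$. By the Cauchy--Schwarz inequality, the first is strictly smaller than the second when $KE<L$.

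\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $N\ge2$, $0<\alpha\le1/10$ and $K\ge1$.
\begin{enumerate}
\item[(i)] For any horizon $T$, any $N$ models with covariance ratio at most $K$, and any input with
\[
d\ge(\gamma+C)\bar\sigma,
\]
there is a deterministic $\alpha$-reliable rule.
\item[(ii)] For $T=N$ there are $N$ distinct stable LTI models with covariance ratio at most $K$, and an input with
\[
d\ge(\gamma-C)\bar\sigma,
\]
such that every rule errs with probability greater than $\alpha$ under some model, even if $\sigma=\bar\sigma$ is known.
\end{enumerate}
\end{theorem}

The proof of (i) uses only the laws $\mathcal N(m_n,\sigma^2S_n)$. It therefore applies also to multivariable and time-varying models with $S_n\succ0$.

To compare with \eqref{eq:CM}, note that $S_i+S_j\preceq(1+\|\tilde\Sigma_{ji}\|^2)S_j$. The hypothesis of (i) thus holds if every pair satisfies, in at least one order,
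\[
|\tilde\mu_{ji}|\ge(\gamma+C)\sqrt{1+\|\tilde\Sigma_{ji}\|^2}\;\bar\sigma .
\]
This is weaker than \eqref{eq:CM} as soon as $\min_n\chi_n\ge\gamma+C$, which holds once $T$ exceeds an absolute multiple of $\ln(N/\alpha)$.

The rule in (i) is obtained from a minimax theorem. For the average error at a known noise level, both the rule and the constants are explicit.

\begin{prop}\label{prop:map}
Suppose that \eqref{eq:K} holds and that all models have the same known noise level $\sigma>0$. For any prior on the models and any $\beta\in(0,1)$, the maximum a posteriori rule has average error probability at most
\[
\frac{2(eN)^\beta}{2^\beta-1}\exp\left(-\frac{(K+1)\beta}{K+\beta}\cdot\frac{d^2}{4\sigma^2}\right).
\]
\end{prop}

\begin{rem}
If all $Q_n=0$, then $\det S_n=1$. The least-residual selection rule of \cite{CM} is then the maximum a posteriori rule for the uniform prior, whatever the common level $\sigma>0$. Proposition~\ref{prop:map} bounds its average error. Under the hypothesis of Theorem~\ref{thm:main}(i), that error is at most $\alpha$ for each $\sigma\le\bar\sigma$.
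\end{rem}

\subsection{The Resulting Optimization Problems}

Each $d_{ij}^2$ is the squared norm of an affine function of $\mathbf u$. Minimizing the size of the input subject to $d_{ij}^2\ge(\gamma+C)^2\bar\sigma^2$ is therefore a problem of the form treated in \cite{CM}, and the same semidefinite relaxation applies.

When all $\bar x_n=0$, the separation is homogeneous in $\mathbf u$, so the least input energy is proportional to the squared threshold. It is then at most $O(\ln(N/\alpha)/T)$ times the energy required by \eqref{eq:CM}. For fixed $\alpha$ and $K$, its ratio to the energy required by either side of \eqref{eq:union} tends to $K/(K+1)$ as $N\to\infty$.

\begin{rem}
We have not optimized $C$, and the gain over \eqref{eq:union} is a statement about large $N$. Optimality in (ii) is in the worst case over model sets and horizons. A particular model set may need less separation.
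\end{rem}

\section{ERROR BOUNDS VIA SCALING OF THE MEANS}\label{sec:flow}

From now on $\bar\sigma=1$ and \eqref{eq:K} holds. We move the means apart gradually and follow Gallager's function \cite{Gallager} along the way. Its derivative is an average over two independent samples from a tilted posterior, as in the relation between information and estimation error \cite{GSV}. With unequal covariances the integrand has no fixed sign. We control it by an entropy, which is the derivative of the same function in its other argument.

Fix $\epsilon\ge0$ and $\tau_*>0$ with $d^2\ge\frac{4K}{K+1}(1+\epsilon)\tau_*$. At time $\tau>0$, replace each $m_n$ by $\sqrt{\tau/\tau_*}\,m_n$ and keep the same notation. The original problem is the one at time $\tau_*$, and at time $\tau$
\begin{equation}\label{eq:sep}
d_{ij}^2\ge\frac{4K}{K+1}(1+\epsilon)\tau .
\end{equation}

Let $\pi$ be a finitely supported prior on pairs $(i,\sigma)$ with $0<\sigma\le1$. Its \emph{spread} is the ratio of the largest to the smallest $\sigma^2$ in its support. Let $\pi_i=\sum_\sigma\pi(i,\sigma)$, omit indices with $\pi_i=0$, and let $q_i$ be the density of the measure $\sum_\sigma\pi(i,\sigma)\mathcal N(m_i,\sigma^2S_i)$. The least average error of any rule is
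\[
\Perr(\tau)=1-\int\max_iq_i .
\]
All integrals are over $y\in\mathbb R^T$. For $\beta\in(-1,1)$ set
\[
F=\Big(\sum_iq_i^{\frac1{1+\beta}}\Big)^{1+\beta},\quad
w_i=\Big(\frac{q_i}F\Big)^{\frac1{1+\beta}},
\]
\[
Z(\tau,\beta)=\int F,\quad M(\tau,\beta)=\sum_{i\ne j}\int Fw_iw_j .
\]
Then $\sum_iw_i=1$ and $q_i=Fw_i^{1+\beta}$. In particular,
\[
Z-1=\int F\Big(1-\sum_iw_i^{1+\beta}\Big),\ \ M=\int F\Big(1-\sum_iw_i^2\Big).
\]
For $\beta\in(0,1)$ it follows that
\begin{equation}\label{eq:basic}
0\le Z-1\le M\le Z\le N^\beta,\qquad \Perr\le M .
\end{equation}
The bound $N^\beta$ is H\"older's inequality. For the last bound, the rule that selects $i$ with probability $w_i$ has error $\sum_i\int q_i(1-w_i)\le M$.

The first lemma contains the geometry of a pair of models. Define
\begin{align*}
a_{ij}(y)&=(y-m_i)'S_i^{-1}(m_j-m_i),\\
c_{ij}(y)&=\tfrac14|S_i^{-1/2}(y-m_i)|^2+\tfrac14|S_j^{-1/2}(y-m_j)|^2,
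\end{align*}
and, for $\beta\in(0,1)$,
\[
k_1=\frac{(K+1)(K-\beta^2)}{2(1-\beta)(K+\beta)},\quad
k_2=\frac{(K-1)(K+\beta)}{2K(1-\beta)} .
\]
Note that $k_1\ge(K+1)/2$ and $k_2\ge0$.

\begin{lem}\label{lem:pair}
If $d_{ij}^2\ge4Kr/(K+1)$, then for all $y$ and all $\beta\in(0,1)$,
\begin{align}
a_{ij}(y)+a_{ji}(y)&\ge4\big(k_1r-k_2c_{ij}(y)\big),\label{eq:pair1}\\
a_{ij}(y)&\ge2K\big(r-c_{ij}(y)\big).\label{eq:pair2}
\end{align}
\end{lem}

Since $a_{ij}$ is affine, these inequalities need only be applied at barycenters. This keeps the dimension $T$ out of the next lemma. Put
\[
b(\beta)=\frac{\beta(1-\beta)k_2}{1+\beta}=\frac{(K-1)\beta(K+\beta)}{2K(1+\beta)} .
\]

\begin{lem}\label{lem:pde}
Let $\pi$ have spread at most $\Omega$. Then $Z$ is continuously differentiable and $\partial_\beta Z\ge0$. At any point with $\beta\in(0,1)$, $M>0$ and
\begin{equation}\label{eq:small}
(\Omega-1)\big(2sM+Ne^{-\tau-s}\big)\le\epsilon\tau M
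\end{equation}
for some $s\ge0$, we have
\begin{equation}\label{eq:pde}
\tau\partial_\tau Z+b\,\partial_\beta Z\le-\frac{\beta M}{1+\beta}\Big(k_1\tau-k_2\ln\frac{eN}M\Big).
\end{equation}
Moreover, for every $\tau>0$,
\begin{equation}\label{eq:mono}
\tau\partial_\tau Z(\tau,-\tfrac12)\ge-\tfrac12\Omega KNe^{-\tau}.
\end{equation}
\end{lem}

We integrate \eqref{eq:pde} along the \emph{characteristics} $\tau\dot\beta=b(\beta)$. The function $b$ is smooth and nonnegative on $[0,1]$, and $b(0)=0$. Hence the characteristic through any point with $\beta\in(0,1)$ extends backwards to all earlier positive times and stays in $(0,1)$. Define
\[
W_\Lambda(\tau,\beta)=\beta\Lambda-\frac{K\beta}{K+\beta}\,\tau .
\]

\begin{lem}\label{lem:barrier}
Let $\Lambda\ge L+1$ and $A\ge2$, and consider a characteristic on $[\tau_1,\tau_2]$ with values in $(0,1)$. Suppose that \eqref{eq:small} holds, for some $s\ge0$, at each of its points where $M\ge e^{W_\Lambda}$. If $Z\le Ae^{W_\Lambda}$ at $\tau_1$, then $Z-1\le Ae^{W_\Lambda}$ at $\tau_2$.
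\end{lem}

For a known noise level, $\Omega=1$ and \eqref{eq:small} is automatic. The last lemma shows that an unknown level in $[1/3,1]$ costs little.

\begin{lem}\label{lem:mix}
Suppose that $\ell=L+1\ge3$, and take $\epsilon=8/\ell$, $B=\lceil\ell^2\rceil$ and $\Lambda=\ell+\ln B$. If all noise levels in the support of $\pi$ lie in $[1/3,1]$, then
\[
Z-1\le3e^{W_\Lambda}\quad\text{for all }\tau\ge\ell,\ \beta\in(0,1).
\]
\end{lem}

\section{AN EXAMPLE}\label{sec:example}

The hardest model sets already arise in identifying a delay. Let $T=N$ and $1\le K_0\le K$. Take the transfer functions
\[
\mathcal G_n(z)=z^{-(n-1)}+z^{-N},\qquad \mathcal H_n(z)=1 .
\]
Realize $\mathcal G_n$ by a shift register of length $N$ whose output reads the first state, so that $\Psi_n=I$. The term $z^{-N}$ makes this realization minimal and has no effect within the experiment. Let $\bar x_n=0$ and $Q_n=\sqrt{K_0-1}\,(I-e_ne_n')$. The impulse $\mathbf u=he_1$ gives
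\begin{equation}\label{eq:ex}
\begin{gathered}
m_n=he_n,\qquad S_n=K_0I-(K_0-1)e_ne_n',\\
d^2=2h^2/(K_0+1).
\end{gathered}
\end{equation}
The covariance ratio is $K_0$.

Under model $n$, the $n$-th sample has mean $h$ and variance $1$. It must stand out among $N-1$ centered samples of variance $K_0$, the largest of which is about $\sqrt{2K_0L}$. A further margin of about $\sqrt{2E}$ covers its own noise. Substituting $h=\sqrt{2K_0L}+\sqrt{2E}$ in \eqref{eq:ex} gives the first expression for $\gamma$, with $K_0$ in place of $K$. The proof of Theorem~\ref{thm:main}(ii) makes this precise.

Every pair here has Bhattacharyya coefficient $\frac{2\sqrt{K_0}}{K_0+1}e^{-d^2/4}$. For fixed $K_0$ and $\alpha$, summing these coefficients therefore requires $d^2\sim4L$, even with the determinant factor retained. Theorem~\ref{thm:main} requires only $d^2\sim4LK_0/(K_0+1)$.

\section{CONCLUSION}

For Gaussian linear models with covariance ratio at most $K$, a bounded noise level and $\alpha\le1/10$, we have found the worst-case separation needed for reliable discrimination, up to an absolute additive constant. The condition is quadratic in the input, so existing design methods can use it directly.

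Two questions remain. One is to compute the minimax rule efficiently. The other is to find the threshold when the horizon or the model order is much smaller than $N$, where our sufficient condition still holds but the example does not apply.

\section*{APPENDIX}

The proofs follow the order of the statements. The proofs of the lemmas use neither Theorem~\ref{thm:main} nor Proposition~\ref{prop:map}.

\subsection{Proof of Theorem \ref{thm:main}(i)}

It suffices to construct a $9\alpha$-reliable rule when $d\ge\gamma+O(1)$. Indeed, $\gamma$ is $2$-Lipschitz in $\sqrt E$, so replacing $\alpha$ by $\alpha/9$ changes it by $O(1)$. If $KE\ge L$, the claim follows from \eqref{eq:union}.

Suppose that $KE<L$, so that $L>E\ge\ln10$ and $K<L$. Take $\ell,\epsilon,B,\Lambda$ as in Lemma~\ref{lem:mix}, and set
\[
\beta_0=\sqrt{KE/\Lambda},\ \
\tau_0=\Lambda\Big(1+\frac{\beta_0}K\Big)^2,\ \
\tau_*=\tau_0e^{4/(\beta_0\Lambda)} .
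\]
Then $\beta_0\in(0,1)$ and $\beta_0\Lambda=\sqrt{KE\Lambda}\ge3$. Also
\[
\sqrt{\tau_0}=\sqrt\Lambda+\sqrt{E/K}=\sqrt L+\sqrt{E/K}+O(1),
\]
which is $O(\sqrt L)$, and $(1+\epsilon)\tau_*/\tau_0=1+O(L^{-1/2})$. Hence, for a large enough absolute $C$, the hypothesis $d\ge\gamma+C$ implies
\begin{equation}\label{eq:dstar}
d^2\ge\frac{4K}{K+1}(1+\epsilon)\tau_* ,
\end{equation}
and Section~\ref{sec:flow} applies. Since $\tau_0\ge\Lambda+2E/\beta_0\ge\Lambda+E$,
\begin{equation}\label{eq:tail}
KNe^{-\tau}\le\frac{K\alpha}{eB}\le\frac\alpha8\qquad(\tau\ge\tau_0).
\end{equation}
Fix a finitely supported prior with noise levels in $[1/3,1]$, so that we may take $\Omega=9$.

\emph{Step 1: the error is small at some time.} We have $W_\Lambda(\tau_0,\beta_0)=-E$, so Lemma~\ref{lem:mix} gives $Z(\tau_0,\beta_0)-1\le3\alpha$. Suppose that $M(\tau,\beta_0)\ge\alpha$ throughout $[\tau_0,\tau_*]$. By \eqref{eq:tail}, condition \eqref{eq:small} then holds with $s=0$, and
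\begin{align*}
k_1\tau-k_2\ln\frac{eN}M&\ge k_1\tau_0-k_2(\Lambda+E)\\
&=(1+\beta_0)(1+\beta_0/K)\Lambda .
\end{align*}
The equality is the algebraic identity \eqref{eq:Gamma} below, with $\rho=\Lambda$. As $b\,\partial_\beta Z\ge0$, inequality \eqref{eq:pde} gives $\tau\partial_\tau Z\le-\beta_0\Lambda\alpha$. Integrating yields
\[
Z(\tau_*,\beta_0)-1\le3\alpha-4\alpha<0,
\]
which contradicts \eqref{eq:basic}. Thus some $\tau'\in[\tau_0,\tau_*]$ satisfies $\Perr(\tau')\le M(\tau',\beta_0)<\alpha$.

\emph{Step 2: the error stays small.} Write $q=(q_i)_i$, with $|q|_1$ and $|q|_\infty$ its sum and maximum, and let
\[
J(\tau)=1-Z(\tau,-\tfrac12)=\int\big(|q|_1-|q|\big).
\]
Since $|q|_\infty\le|q|\le\sqrt{|q|_1|q|_\infty}\le(|q|_1+|q|_\infty)/2$, we have $\Perr/2\le J\le\Perr$. By \eqref{eq:mono} and \eqref{eq:tail}, $\tau\dot J\le9\alpha/16$ on $[\tau_0,\tau_*]$. As $\ln(\tau_*/\tau_0)\le4/3$, it follows that $J(\tau_*)\le2\alpha$ and $\Perr(\tau_*)\le4\alpha$.

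\emph{Step 3: removing the prior.} We use Fan's minimax theorem \cite{Fan}. If $X$ is a compact convex set, $Y$ is a convex set, and $f$ is convex and lower semicontinuous on $X$ and concave on $Y$, then $\min_X\sup_Yf=\sup_Y\min_Xf$.

Let $X$ be the set of randomized rules, which is weak$^*$ compact in $L^\infty(\mathbb R^T)^N$. Let $Y$ be the set of priors considered above, and let $f$ be the average error. It is affine in each argument and weak$^*$ continuous in the rule. By Step 2, some randomized rule has error at most $4\alpha$ for every model and every $\sigma\in[1/3,1]$.

Let $\psi(y)$ be a most probable output of this rule. Whenever $\psi(y)\ne i$, the randomized rule misses $i$ with probability at least $1/2$. So $\psi$ has error at most $8\alpha$ on the same range.

\emph{Step 4: small noise levels.} With $t_{ij}$ from \eqref{eq:t}, define the disjoint sets
\[
\mathcal C_i=\{y: t_{ij}(y)<d_{ij}/4\ \text{for all }j\ne i\}.
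\]
The final rule returns $i$ on $\mathcal C_i$ and $\psi(y)$ outside these sets.

Let model $i$ be true. If $y\in\mathcal C_j$ for some $j\ne i$, then $t_{ij}>3d_{ij}/4$. By \eqref{eq:dstar} and \eqref{eq:tail}, for any $\sigma\le1$ this has probability at most
\[
N\exp\Big(-\frac{9(K+1)d^2}{32K}\Big)\le Ne^{-\tau_*}\le\alpha .
\]
The error is therefore at most $9\alpha$ when $\sigma\ge1/3$. When $\sigma\le1/3$, the same expression bounds the probability that $y\notin\mathcal C_i$, so the error is at most $\alpha$.

\subsection{Proof of Theorem \ref{thm:main}(ii)}

Use the models \eqref{eq:ex} with $\sigma=1$. If $L+E$ is below an absolute constant, take $K_0=1$ and $h=0$. All output laws then coincide, so the largest error is at least $1/2$, while $\gamma-C\le0$ for large $C$. We may thus assume that $L+E$ is large.

Up to a factor common to all models, the likelihood of model $n$ is
\[
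\exp\big(y_n^2/(2K_0)-(y_n-h)^2/2\big).
\]
For $h>0$ this is strictly increasing in $y_n$ on $(-\infty,h]$, and on all of $\mathbb R$ if $K_0=1$. Maximum likelihood minimizes the average error under the uniform prior, so it suffices to show that its error exceeds $\alpha$ under each model. We use the bound
\[
\bar\Phi^{-1}(p)\ge\sqrt{2\ln(1/p)}-O(1)\qquad(0<p\le1/2),
\]
which follows from $\bar\Phi(t)\ge\varphi(t+1)$ for $t\ge0$.

\emph{Case $E\le L$.} Here $L$ is large. Take $K_0=\min\{K,L/E\}$. Then $K_0E\le L$ and $\gamma(N,\alpha,K_0)=\gamma(N,\alpha,K)$. Define $t$ and $s>0$ by
\[
\bar\Phi(t)=3\alpha/2,\qquad (N-1)\varphi(s)=2\sqrt{K_0}.
\]
We have $t>1$ because $\bar\Phi(1)>0.15$. Since $K_0\le L$, we have $s\ge\sqrt{2L}-O(1)$, and in particular $s\ge1$. Set $h=\sqrt{K_0}\,s-1+t$. By \eqref{eq:ex}, $d\ge\gamma-O(1)$.

Under model $n$, the event $y_n\le\sqrt{K_0}\,s-1$ has probability $3\alpha/2$. Independently, each other coordinate lies in
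\[
(\sqrt{K_0}\,s-1,\sqrt{K_0}\,s]\subset[0,h]
\]
with probability at least $\varphi(s)/\sqrt{K_0}=2/(N-1)$. If the first event occurs and some other coordinate lies in this interval, maximum likelihood errs. Its error is thus at least $\frac32\alpha(1-e^{-2})>\alpha$.

\emph{Case $E>L$.} Take $K_0=1$ and $p=2\sqrt{\alpha/(N-1)}<1/2$, and define $h$ by $\bar\Phi(h/2)=p$. Then
\[
d=h\ge2\sqrt{L+E}-O(1)=\gamma-O(1).
\]
Maximum likelihood errs if $y_n<h/2<y_j$ for some $j\ne n$. This has probability
\begin{align*}
p\big(1-(1-p)^{N-1}\big)&\ge\tfrac p2\min\{1,(N-1)p\}\\
&=\min\big\{\sqrt{\alpha/(N-1)},\,2\alpha\big\},
\end{align*}
which exceeds $\alpha$ because $\alpha N<1$.

\subsection{Proof of Proposition \ref{prop:map}}

Normalize $\sigma=1$, and take $\Omega=1$, $\epsilon=0$, $\Lambda=L+1$ and $\tau_*=(K+1)d^2/(4K)$. The claimed bound is $2e^{W_\Lambda(\tau_*,\beta)}/(2^\beta-1)$. It is trivial if $\tau_*\le1$.

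Otherwise, follow the characteristic through $(\tau_*,\beta)$ back to $\tau=1$. At that time \eqref{eq:basic} gives $Z\le e^{W_\Lambda}$. Lemma~\ref{lem:barrier} then gives $Z-1\le2e^{W_\Lambda}$ at $(\tau_*,\beta)$. The maximum a posteriori rule can miss $i$ only where $w_i\le1/2$, so
\[
Z-1=\sum_i\int q_i(w_i^{-\beta}-1)\ge(2^\beta-1)\Perr .
\]

\subsection{Proof of Lemma \ref{lem:pair}}

All quantities are invariant under invertible linear changes of coordinates. We may thus take $S_i=I$ and $S_j$ diagonal, with entries $\lambda^2\in[1/K,K]$ and $\lambda>0$. In each coordinate write $y-m_i=x$ and $y-m_j=\lambda z$, and put $p=\lambda/(1+\lambda^2)$. With sums over coordinates,
\begin{gather*}
d_{ij}^2=\sum\frac{(x-\lambda z)^2}{1+\lambda^2},\qquad 4c_{ij}=\sum(x^2+z^2),\\
a_{ij}=\sum x(x-\lambda z),\qquad a_{ij}+a_{ji}=4c_{ij}-\sum\frac{xz}p .
\end{gather*}

For \eqref{eq:pair1}, set
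\[
\xi=\frac{K^2-\beta^2}{(K+1)(K-\beta^2)},\quad
\zeta=\frac{2K(1-\beta)(K+\beta)}{(K+1)^2(K-\beta^2)} .
\]
Direct calculation gives
\begin{gather*}
1-\xi=\frac{K(1-\beta^2)}{(K+1)(K-\beta^2)}\le\xi,\\
1-\frac{(K+1)^2\zeta}{4K}=\frac{(1+\beta)(K-\beta)}{2(K-\beta^2)},
\end{gather*}
and hence $\xi(1-\xi)=\zeta-(K+1)^2\zeta^2/(4K)$. The quadratic form
\[
\xi(x^2+z^2)-\frac{\zeta xz}p-\frac{(x-\lambda z)^2}{1+\lambda^2}
\]
has trace $2\xi-1\ge0$ and determinant
\[
\zeta-\xi(1-\xi)-\frac{\zeta^2}{4p^2}=\frac{\zeta^2}4\Big(\frac{(K+1)^2}K-\frac1{p^2}\Big).
\]
The determinant is nonnegative because $p^{-2}=\lambda^2+2+\lambda^{-2}$ and $\lambda^2\in[1/K,K]$. So the form is nonnegative, and summing it over coordinates gives
\[
d_{ij}^2\le4(\xi-\zeta)c_{ij}+\zeta(a_{ij}+a_{ji}).
\]
This proves \eqref{eq:pair1}, since $k_1=K/((K+1)\zeta)$ and $k_2=\xi/\zeta-1$.

For \eqref{eq:pair2}, let $g=\frac1{1+\lambda^2}-\frac1{K+1}\ge0$. Then
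\begin{multline*}
\frac{K(x^2+z^2)+2x(x-\lambda z)}{K+1}-\frac{(x-\lambda z)^2}{1+\lambda^2}\\
=g(z+\lambda x)^2+\frac{1+\lambda^2}{K+1}x^2\ge0 .
\end{multline*}
Summing gives $4Kc_{ij}+2a_{ij}\ge(K+1)d_{ij}^2\ge4Kr$.

\subsection{Proof of Lemma \ref{lem:pde}}

Absorb the largest noise level in the support of $\pi$ into all the $S_n$. This leaves the $q_i$ unchanged and preserves \eqref{eq:K} and \eqref{eq:sep}. We may therefore assume that $1/\Omega\le\sigma^2\le1$ on the support. Then
\[
v_i:=-\nabla\ln q_i=\omega_i(y)S_i^{-1}(y-m_i),\quad 1\le\omega_i\le\Omega,
\]
because $\omega_i$ is a weighted average of values of $\sigma^{-2}$. The function $F$ has Gaussian decay and the $v_i$ grow at most linearly, locally uniformly in $(\tau,\beta)$. This justifies the differentiations and the integration by parts below. Write $\nu_{ij}=Fw_iw_j$, and $M_{ij}=\int\nu_{ij}$.

\emph{Derivatives.} Differentiating $F$ gives
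\begin{align}
\partial_\beta Z&=-\int F\sum_iw_i\ln w_i\ge0,\label{eq:dbeta}\\
\tau\partial_\tau Z&=\frac12\sum_i\int Fw_i\,v_i'm_i .\nonumber
\end{align}
Let $\bar v=\sum_jw_jv_j$. The gradient
\[
\nabla(Fw_i)=-Fw_i\,\frac{v_i+\beta\bar v}{1+\beta}
\]
has integral zero, so $\int Fw_iv_i=\frac\beta{1+\beta}\int Fw_i(v_i-\bar v)$. Substituting this and using $\nu_{ij}=\nu_{ji}$, we obtain
\begin{equation}\label{eq:dtau}
\tau\partial_\tau Z=-\frac\beta{2(1+\beta)}\sum_{i\ne j}\int\omega_ia_{ij}\nu_{ij} .
\end{equation}

\emph{Barycenters.} Restrict $\nu_{ij}$ to a set $\mathcal A$ on which it has mass $\mu>0$ and barycenter $\bar y$. Let $\eta$ be the normalized restriction. Put $x=S_i^{-1/2}(y-m_i)$ and $\bar x=S_i^{-1/2}(\bar y-m_i)$. Since $\sigma\le1$, we have $\int e^{\bar x'x}q_i/\pi_i\le e^{|\bar x|^2/2}$. Jensen's inequality, in its Donsker--Varadhan form, gives
\[
\int\eta\ln\frac{\eta}{q_i/\pi_i}\ge|\bar x|^2-\ln\int e^{\bar x'x}\frac{q_i}{\pi_i}\ge\frac{|\bar x|^2}2 .
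\]
Average this with the same bound for $j$, and use $\nu_{ij}/\sqrt{q_iq_j}=(w_iw_j)^{(1-\beta)/2}$. For every $\beta\in(-1,1)$ the result is
\begin{equation}\label{eq:bary}
\mu\,c_{ij}(\bar y)\le\mu\ln\frac{\sqrt{\pi_i\pi_j}}\mu+\frac{1-\beta}2\int_{\mathcal A}\nu_{ij}\ln(w_iw_j).
\end{equation}

\emph{Negative parts.} Let $a_{ij}^-=\max\{-a_{ij},0\}$ and $R=\sum_{i\ne j}\int a_{ij}^-\nu_{ij}$. Take $\mathcal A=\{a_{ij}<0\}$ and write $c=c_{ij}(\bar y)$. The last term of \eqref{eq:bary} is nonpositive, so $\mu\le\sqrt{\pi_i\pi_j}\,e^{-c}$. Since $a_{ij}$ is affine, \eqref{eq:pair2} with $r=\tau$ gives, for any $s\ge0$,
\begin{align*}
\int a_{ij}^-\nu_{ij}&=-\mu a_{ij}(\bar y)\le2Ks\mu+2K\mu(c-\tau-s)\\
&\le2KsM_{ij}+K\sqrt{\pi_i\pi_j}\,e^{-\tau-s}.
\end{align*}
The last step uses $2te^{-t}\le1$ for $t\ge0$. As $\sum_{i\ne j}\sqrt{\pi_i\pi_j}\le N$,
\begin{equation}\label{eq:R}
R\le K\big(2sM+Ne^{-\tau-s}\big).
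\end{equation}
At $\beta=-1/2$, formula \eqref{eq:dtau} gives $\tau\partial_\tau Z\ge-\Omega R/2$. Taking $s=0$ in \eqref{eq:R} proves \eqref{eq:mono}.

\emph{The main term.} Let $\beta\in(0,1)$, and let $\bar y_{ij}=\bar y_{ji}$ be the barycenter of all of $\nu_{ij}$. Put $V=\sum_{i\ne j}M_{ij}c_{ij}(\bar y_{ij})$. Summing \eqref{eq:bary} with $\mathcal A=\mathbb R^T$ and applying the log-sum inequality gives
\[
V\le M\ln\frac NM+(1-\beta)\int F\sum_iw_i(1-w_i)\ln w_i .
\]
By \eqref{eq:dbeta} and $-w^2\ln w\le w(1-w)$,
\begin{equation}\label{eq:V}
V\le M\ln\frac{eN}M-(1-\beta)\partial_\beta Z .
\end{equation}
Now $\omega_ia_{ij}\ge a_{ij}-(\Omega-1)a_{ij}^-$. Symmetrize in $i$ and $j$, and apply \eqref{eq:pair1} at $\bar y_{ij}$ with $r=(1+\epsilon)\tau$. This gives
\begin{align*}
\frac12\sum_{i\ne j}\int\omega_ia_{ij}\nu_{ij}
&\ge k_1(1+\epsilon)\tau M-k_2V-\frac{\Omega-1}2R\\
&\ge k_1\tau M-k_2V,
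\end{align*}
where the second line uses \eqref{eq:small}, \eqref{eq:R} and $k_1\ge K/2$. Combining this with \eqref{eq:dtau} and \eqref{eq:V} proves \eqref{eq:pde}.

\subsection{Proof of Lemma \ref{lem:barrier}}

Write $W=W_\Lambda$ and $\rho=K^2\tau/(K+\beta)^2$. Dots denote derivatives along the characteristic. From
\[
k_1-\frac{K\beta}{K+\beta}k_2=\frac{K(K+1+2\beta)}{2(K+\beta)}
\]
we obtain the identity
\begin{equation}\label{eq:Gamma}
\begin{split}
\Gamma&:=k_1\tau-k_2(\Lambda-W)\\
&=\frac{K+\beta}{2K}\big[(K+1+2\beta)\rho-(K-1)\Lambda\big].
\end{split}
\end{equation}
Differentiating $W$ gives
\[
\tau\dot W=-\frac{\beta(K+\beta)}K\rho+b(\beta)(\Lambda-\rho)=-\frac\beta{1+\beta}\Gamma .
\]
If $M\ge e^W$, then $\ln(eN/M)\le\Lambda-W$. Hence \eqref{eq:pde} yields
\begin{equation}\label{eq:ZW}
\dot Z\le M\dot W\quad\text{wherever }M\ge e^W .
\end{equation}

Along the characteristic, $\beta$ is nondecreasing and
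\[
\frac{\tau\dot\rho}\rho=1-\frac{(K-1)\beta}{K(1+\beta)}>0 .
\]
So the bracket in \eqref{eq:Gamma} is increasing. The interval therefore splits into a first stage with $\dot W\ge0$ and a second with $\dot W\le0$. Either stage may be empty.

In the first stage, $(K+1+2\beta)\rho\le(K-1)\Lambda$, and so
\[
W=\beta\big(\Lambda-(1+\beta/K)\rho\big)\ge0 .
\]
Wherever $Z>Ae^W$, \eqref{eq:basic} gives $M\ge Z-1\ge e^W$. Then \eqref{eq:ZW} and $M\le Z$ give $\dot Z\le Z\dot W$. Thus $Ze^{-W}$ is nonincreasing wherever it exceeds $A$, and it stays at most $A$ throughout this stage.

The second stage therefore starts with $(Z-1)e^{-W}\le A$. Wherever this quantity exceeds $A$, we again have $M\ge Z-1\ge e^W$. Since now $\dot W\le0$, \eqref{eq:ZW} gives $\dot Z\le(Z-1)\dot W$. Thus $(Z-1)e^{-W}$ stays at most $A$ up to $\tau_2$.

\subsection{Proof of Lemma \ref{lem:mix}}

Follow the characteristic through the given point back to $\tau=1$. Partition $[1/3,1]$ into $B$ intervals of equal logarithmic length. Conditioning $\pi$ on an interval of positive mass gives a prior with spread at most $9^{1/B}\le1+3/\ell^2$.

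\emph{From $\tau=1$ to $\tau=\ell$.} Consider one conditional prior. On this range $W_\ell\ge0$, so $M\ge e^{W_\ell}$ implies $M\ge1$. In that case \eqref{eq:small} holds with $s=L$, because
\[
\frac3{\ell^2}(2LM+1)\le\frac{6M}\ell\le\epsilon\tau M .
\]
At $\tau=1$ we have $Z\le N^\beta\le e^{W_\ell}$. Lemma~\ref{lem:barrier} with $A=2$ gives $Z\le1+2e^{W_\ell}\le3e^{W_\ell}$ at $\tau=\ell$.

\emph{Combining the intervals.} Let $p_r$ be the mass of the $r$-th interval, and let $F_r$ be the function $F$ of the corresponding conditional prior. Subadditivity of $t\mapsto t^{1/(1+\beta)}$ and H\"older's inequality give
\[
F\le\Big(\sum_r(p_rF_r)^{\frac1{1+\beta}}\Big)^{1+\beta}\le B^\beta\sum_rp_rF_r .
\]
For the full prior we thus have $Z\le3B^\beta e^{W_\ell}=3e^{W_\Lambda}$ at $\tau=\ell$.

\emph{Beyond $\tau=\ell$.} Use the full prior, with $\Omega=9$. Here
\[
\tau+W_\Lambda\ge(1-\beta)\tau+\beta\Lambda\ge L .
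\]
So $M\ge e^{W_\Lambda}$ implies $8Ne^{-\tau}\le8M\le\epsilon\tau M$, which is \eqref{eq:small} with $s=0$. Lemma~\ref{lem:barrier} with $A=3$ finishes the proof.

\end{document}
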